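# THE PRICE OF GOING FROM EASY TO HARD: NEARLY TIGHT ORACLE BOUNDS FOR STABLE CONTINUATION FROM A QUADRATIC POTENTIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent approach to nonconvex bilevel optimization deforms a strongly convex potential into the lower-level objective and follows the solution along the way. We determine what this costs for quadratic potentials when the deformation works as intended. Suppose the objective is $L$-smooth on a convex set of radius $R$, and a continuous path of minimizers connects the two problems, each in a $\mu$-strongly convex basin of radius $r$. Put $\kappa=L/\mu$ and $B=R/r$. When both exceed an absolute constant, the dimension-free first-order complexity of reaching the final basin is
$$\min\{\sqrt{\kappa}\,B^2,\ \kappa B\},$$
up to a factor $\log^2(\kappa B)$. The upper bound improves the order $\kappa^{3/2}B$ given by accelerated tracking. The lower bound applies to all randomized algorithms, even if the path consists of unique global minimizers. It also applies to finding any feasible point of the smoothed bilevel reformulation at a polynomially small tolerance. In particular, for basins narrower than $R/\sqrt\kappa$, no method can avoid a linear dependence on the condition number.

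## 1 INTRODUCTION

Bilevel optimization (BLO) minimizes an upper-level objective over the solutions of a lower-level (LL) problem:
$$\min_{x\in\mathcal X,\,y\in\mathcal Y} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'\in\mathcal Y}g(x,y'). \tag{1}$$
If $g(x,\cdot)$ is nonconvex, local methods may stop at poor stationary points. The framework GaCF (Anonymous, 2027) responds by choosing a strongly convex potential $\phi$ and raising $t$ from $0$ to $1$ in
$$g_t=t\,g+(1-t)\,\phi. \tag{2}$$
We study $\phi(y)=\frac L2\|y\|^2$, where $L$ is the smoothness constant of $g(x,\cdot)$. Every other strongly convex quadratic potential reduces to this one by an affine change of variables and a reparametrization of $t$. At $t=1$, GaCF replaces the LL constraint by
$$q_\gamma(x,y):=g(x,y)-\min_{y'\in\mathcal Y}\Big\{g(x,y')+\frac{L}{4\gamma}\|y'-y\|^2\Big\}\le\varepsilon_{\rm rel}. \tag{3}$$

The motivation for (2) is that the minimizer of $\phi$ should move continuously, inside a well-behaved basin, to a good minimizer of $g$. The $O(\varepsilon^{-2})$ stationarity guarantee of GaCF does not use this picture: continuation enters its proof only as a summable error. This leaves open *how much can be gained when such a path exists, and what cost no algorithm can remove*.

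### 1.1 MAIN CONTRIBUTIONS

We answer this question for the LL problem at a fixed $x$. Suppose the domain has radius $R$ and the path has $\mu$-strongly convex basins of radius $r$. Write
$$\kappa=L/\mu,\qquad B=R/r,\qquad Q=\min\{\sqrt\kappa\,B^2,\ \kappa B\}.$$

- **Certified continuation.** A deterministic method reaches the end of the path in $O(Q\log^2(2\kappa B))$ gradient queries. It certifies each step using only its two endpoints.
- **A matching lower bound.** For $\kappa$ and $B$ above a constant, every randomized algorithm needs $\Omega(Q)$ queries, in a dimension polynomial in $\kappa B$. The algorithm may query anywhere in the domain and use any schedule or mirror map.
- **Consequences for BLO.** The lower bound also holds for finding any point that satisfies (3) with a polynomially small $\varepsilon_{\rm rel}$. Leaving the path for another stationary point does not help.

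### 1.2 RELATED WORK

**Reformulations of nonconvex BLO.** Constraint (3) descends from the Moreau-envelope reformulations of Gao et al. (2023) and Liu et al. (2024). Alcantara et al. (2026) find its approximate KKT points in $\widetilde O(\varepsilon^{-3})$ queries under a constraint qualification. These works do not assume or exploit a continuation path.

**Homotopy and tracking.** Hazan et al. (2016) use locally strongly convex basins to analyze a different homotopy, based on smoothing. Gargiani et al. (2020) treat general homotopies under a local Polyak–Łojasiewicz condition. With basin depth $\mu r^2$ and variation $LR^2$ in $t$, their estimates give order $\kappa^2B^2$.

Madden et al. (2020) show that the optimal error in tracking a strongly convex minimizer is of order $\sqrt\kappa$ times the drift per query. Our path has speed $O(\kappa R)$, so such tracking gives order $\kappa^{3/2}B$. Theorem 1 improves this by a factor of at least $\sqrt\kappa$, up to logarithms. Their lower bound withholds future objectives from the algorithm, so it does not apply to (2), where $g$ is available from the start. The only earlier lower bound we know for our class is the strongly convex one, of order $\sqrt\kappa$ up to logarithms.

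**Regularization paths and lower-bound tools.** Square-root savings in the number of grid points are known for convex regularization paths (Mairal & Yu, 2012; Ndiaye et al., 2019) and for annealing (Štefankovič et al., 2009). The Cauchy–Schwarz step in Lemma 1 is of that kind. Our lower bound borrows the tridiagonal chain of Nesterov (2004), the dead zones of Woodworth & Srebro (2016), and the nonconvex chain and rotation argument of Carmon et al. (2020). Hidden valleys go back to Vavasis (1993). The new task is to make a long hidden valley the path of global minimizers of (2), with uniformly convex basins.

## 2 CERTIFIED CONTINUATION

In this section we rescale so that $L=r=1$. Then $\mu=1/\kappa$ and $R=B$. Let $\mathbb B(y,s)$ denote the closed Euclidean ball, and define
$$\operatorname{res}(G,y):=\operatorname{dist}\big(0,\nabla G(y)+\mathcal N_{\mathcal Y}(y)\big).$$

### 2.1 REPARAMETRIZATION AND LOCAL SOLVER

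We suppress $x$ and put $G_\lambda=g+\frac\lambda2\|\cdot\|^2$, which equals $g_t/t$ for $t=1/(1+\lambda)$. Let $y(\lambda)$ be the corresponding point of the path. Since $G_2$ is $1$-strongly convex on $\mathcal Y$, it suffices to move $\lambda$ from $2$ to $0$. On this range $G_\lambda$ is $3$-smooth.

We use the following result (Nesterov, 2005, Theorem 2). For a convex $3$-smooth function on a compact convex set, an accelerated method started at $w$ attains error at most $6\|w-w^*\|^2/k^2$ with $k$ queries, all inside the set. Call $\lceil7/\sqrt\nu\rceil$ such queries a *$\nu$-epoch*. If the function is $\nu$-strongly convex, each $\nu$-epoch halves the distance to the minimizer $w^*$.

The map $\mathcal T_\lambda w=\Pi_{\mathcal Y}(w-\nabla G_\lambda(w)/3)$ is $2$-Lipschitz and fixes $y(\lambda)$. Together with the optimality condition of the projection, this gives
$$\operatorname{res}(G_\lambda,\mathcal T_\lambda w)\le6\|\mathcal T_\lambda w-w\|\le18\|w-y(\lambda)\|. \tag{4}$$

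### 2.2 THE BISECTION ALGORITHM

Set $\eta=\mu^2/(10^4B)$ and $\ell=\lceil\log_2(36B/\eta)\rceil$.

**Corrector.** Given $w$ and a target $\lambda'$, try $\nu=1,\frac14,\frac1{16},\dots$, ending with the first value at most $\mu$. Each trial starts at $w$ and runs $\ell$ consecutive $\nu$-epochs for $G_{\lambda'}$ on $\mathcal Y\cap\mathbb B(w,\frac14)$, producing $\tilde w$. Return $w'=\mathcal T_{\lambda'}\tilde w$ as soon as $6\|w'-\tilde w\|\le\eta$. If no trial succeeds, report failure. A call costs $O(\ell\sqrt\kappa)$ queries.

**Certificate.** A small residual is not enough, because $w'$ may lie on another branch of stationary points. We accept the step from $\lambda$ to $\lambda'$ only if
$$\|w'-w\|\le\tfrac18,\qquad(\lambda-\lambda')\big(\langle w',w'-w\rangle+\|w'-w\|\big)\le\tfrac{\mu}{16}. \tag{5}$$

**Algorithm 1: Certified bisection continuation**

1. Obtain $w$ by running $\ell$ epochs with $\nu=1$ for $G_2$ on $\mathcal Y$.
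2. Set $w\leftarrow\mathrm{Cross}([0,2],w)$.
3. From $w$, run $\lceil\log_2(18/\varepsilon)\rceil$ epochs with $\nu=\mu$ for $g$ on $\mathcal Y\cap\mathbb B(w,\frac14)$. Apply $\mathcal T_0$ and output the result.

The routine $\mathrm{Cross}([\lambda',\lambda],w)$ calls the corrector with target $\lambda'$. If it obtains a point $w'$ satisfying (5), it returns $w'$. Otherwise it *rejects* the interval, sets $\bar\lambda=(\lambda+\lambda')/2$, and returns $\mathrm{Cross}([\lambda',\bar\lambda],\mathrm{Cross}([\bar\lambda,\lambda],w))$.

## 3 COMPLEXITY ANALYSIS

The set $\mathcal Y$ and the parameters $0<\mu\le L$ and $0<r\le R$ are known. A query at $y\in\mathcal Y$ returns $g(y)$ and $\nabla g(y)$.

**Assumption 1.** *The set $\mathcal Y\subseteq\mathbb B(0,R)\subset\mathbb R^m$ is nonempty, compact and convex, and $\nabla g$ is $L$-Lipschitz on $\mathcal Y$.*

**Assumption 2 (Stable path).** *There is a continuous map $t\mapsto y_t\in\mathcal Y$ on $[0,1]$ such that $\operatorname{res}(g_t,y_t)=0$ and $g_t$ is $\mu$-strongly convex on $\mathcal Y\cap\mathbb B(y_t,r)$.*

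**Theorem 1 (Upper Bound).** *Suppose Assumptions 1 and 2 hold and $0<\varepsilon\le\mu r$. Algorithm 1 outputs $\hat y$ with $\operatorname{res}(g,\hat y)\le\varepsilon$ and $\|\hat y-y_1\|\le\varepsilon/L$. Its number of queries is*
$$O\big(Q\log^2(2\kappa B)+\sqrt\kappa\log(2Lr/\varepsilon)\big).$$

**Theorem 2 (Lower Bound).** *There are absolute constants $c,C>0$ with the following property. If $\kappa,B\ge C$, there is $m\le(\kappa B)^C$ such that, for every randomized algorithm making at most $cQ$ queries on $\mathcal Y=\mathbb B(0,R)\subset\mathbb R^m$, some $g$ satisfies both of the following.*

*(i) Assumptions 1 and 2 hold, and $y_t$ is the unique global minimizer of $g_t$ on $\mathcal Y$ for every $t$.*

*(ii) With probability at least $2/3$, the output $\hat y\in\mathcal Y$ satisfies*
$$\|\hat y-y_1\|>r\qquad\text{and}\qquad\operatorname{res}(g,\hat y)>c\,\mu r/\sqrt Q.$$

**Corollary 1 (Feasibility in the Smoothed Reformulation).** *There are absolute constants $c',C>0$ with the following property. Let $\kappa,B\ge C$, $0<\gamma\le\frac14$ and $0<\varepsilon_{\rm rel}\le c'\gamma\mu r^2/(\kappa Q)$. Consider problems (1), of any dimension, in which $g(x,\cdot)$ satisfies Assumptions 1 and 2 for every $x$. A point satisfying (3) can be found with*
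$$O\big(Q\log^2(2\kappa B)+\sqrt\kappa\log(2Lr^2/\varepsilon_{\rm rel})\big)$$
*queries. Every algorithm that finds one with probability above $1/3$ needs $\Omega(Q)$ queries in the worst case.*

All proofs are in the appendix.

## 4 THE HARD INSTANCE

We describe the construction in units where $\mu$ and $r$ are constants and $L$ has order $n^2$.

**A long path.** The variable $y$ contains about $N$ blocks of length $n$, where $N$ has order $\min\{R^2,nR\}$. Along the path, a pulse of unit norm travels through these blocks. Each block is a stiff chain that takes $n$ queries to cross, so the total cost is $Nn\asymp Q$.

**Driving the pulse.** Continuation exerts only a radial force. We use it to control a multiple $\tau$ of $\|y\|^2$, and one visible coordinate absorbs the growth of the norm. A clock $s$ reads the position of the pulse, and a penalty ties $s$ to $\tau$.

**Restoring convexity.** Within one basin, the mismatch $v\approx\tau-s$ can be of order $\min\{R,n\}$, and it creates negative curvature. We multiply the penalty by $1+a(\|z\|^2-1)$, where $z$ is the pulse variable. This factor equals one on the path. Away from the path it supplies positive curvature that grows with $|v|$.

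**Other stationary points.** Outside the valley we switch on a second hidden chain, so that stationary points there are equally expensive to find.

## 5 CONCLUSION

For quadratic potentials and stable paths, the dimension-free cost of continuation is $\min\{\sqrt\kappa B^2,\kappa B\}$ up to logarithms, with a change of regime at $B=\sqrt\kappa$. The lower bound limits every improvement of GaCF that must reach accurate LL feasibility. The upper bound concerns the LL problem at a fixed upper-level variable and does not optimize $f$. We leave open the logarithmic gap and nonquadratic potentials such as negative entropy.

## A TECHNICAL APPENDICES

Appendices A.1–A.3 prove Theorem 1, in the units $L=r=1$. Appendices A.4–A.8 prove Theorem 2, and Appendix A.9 proves Corollary 1. The letters $c$ and $C$ denote positive absolute constants that may change between lines.

### A.1 GEOMETRY OF A STABLE PATH

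For $I=[\lambda',\lambda]\subseteq[0,2]$, put $\rho(I)=\frac12\|y(\lambda')\|^2-\frac12\|y(\lambda)\|^2$. Suppose $G_{\lambda'}$ is $\nu$-strongly convex on the segment between these two points, and let $d=y(\lambda')-y(\lambda)$. Stationarity gives $\langle\nabla G_{\lambda'}(y(\lambda')),d\rangle\le0\le\langle\nabla G_\lambda(y(\lambda)),d\rangle$. Strong monotonicity then yields
$$\nu\|d\|^2\le|I|\,\langle y(\lambda),d\rangle,\qquad\text{hence}\qquad\rho(I)\ge\Big(\frac12+\frac\nu{|I|}\Big)\|d\|^2. \tag{1-1}$$
This applies with $\nu=\mu$ whenever $\|d\|\le1$. By subdivision, $\rho$ is nonnegative and $y(\cdot)$ is $\kappa B$-Lipschitz.

Set $e_0=2$. Let $e_k$ be the largest $\lambda<e_{k-1}$ with $\|y(\lambda)-y(e_{k-1})\|=\frac1{40}$, or $0$ if there is none. Stop at $e_K=0$. We call $J_k=[e_k,e_{k-1}]$ a *stage*. On each stage the path has diameter at most $\frac1{20}$.

**Lemma 1 (Number of Stages).** *$K\le C\min\{B^2,\sqrt\kappa B\}$.*

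*Proof.* For $k<K$, (1-1) gives $\rho(J_k)\ge c$ and $\rho(J_k)|J_k|\ge c\mu$. We also have $\sum_k\rho(J_k)\le B^2/2$. By Cauchy–Schwarz, $\sum_k\sqrt{\rho(J_k)|J_k|}\le B$. Both bounds follow. □

### A.2 CORRECTNESS AND ACCEPTANCE OF STEPS

Put $\eta'=\eta/\mu=\mu/(10^4B)$. Throughout this section, $I=[\lambda',\lambda]$ and $\|w-y(\lambda)\|\le\eta'$.

**Lemma 2 (Accepted Steps Stay on the Path).** *If $w'$ is accepted, then $\|w'-y(\lambda')\|\le\eta'$.*

*Proof.* Suppose that $d=y(e)-y(\lambda)$ has norm $\frac12$ for some $e\in I$. Then $\frac13\le\|w'-y(e)\|\le1$. Strong convexity of $G_e$ and $\operatorname{res}(G_{\lambda'},w')\le\eta$ give
$$\frac\mu9\le\langle\nabla G_e(w'),w'-y(e)\rangle\le\eta+(e-\lambda')\langle w',w'-y(e)\rangle.$$
By (1-1), $\langle y(\lambda),d\rangle\ge0$. Therefore
$$\begin{aligned}\langle w',w'-y(e)\rangle&\le\langle w',w'-y(\lambda)\rangle-\langle w'-y(\lambda),d\rangle\\&\le\langle w',w'-w\rangle+\|w'-w\|+2B\eta'.\end{aligned}$$
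Since $0\le e-\lambda'\le|I|\le2$, (5) implies $\mu/9\le\eta+\mu/16+4B\eta'$, which is false.

By continuity, $\|y(\lambda')-y(\lambda)\|<\frac12$. Thus $w'\in\mathbb B(y(\lambda'),1)$, and strong convexity gives $\|w'-y(\lambda')\|\le\eta/\mu$. □

**Lemma 3 (Cost and Acceptance).** *Suppose $0\le e\le\lambda'$ and the path has diameter at most $\frac1{20}$ on $[e,\lambda]$. Put $\nu=\mu+\lambda'-e$. The corrector returns after $O(\ell/\sqrt\nu)$ queries. Its output is accepted if*
$$|I|^2\le\mu\nu\qquad\text{and}\qquad|I|\,\rho(I)\le10^{-3}\mu. \tag{2-1}$$

*Proof.* The function $G_{\lambda'}=G_e+\frac{\lambda'-e}2\|\cdot\|^2$ is $\nu$-strongly convex on $\mathcal Y\cap\mathbb B(y(e),1)$. Moreover,
$$y(\lambda')\in\mathbb B(w,\tfrac14)\subset\mathbb B(w,\tfrac12)\subset\mathbb B(y(e),1).$$
By (4), the corrector returns no later than its first trial with parameter at most $\nu$. The trial costs grow geometrically and $\nu\le3$, which proves the cost bound.

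Any returned $w'$ lies in $\mathbb B(w,\frac12)$ and has residual at most $\eta$. Hence $\|w'-y(\lambda')\|\le\eta'$, and the first test in (5) holds.

Let $d=y(\lambda')-y(\lambda)$. By (1-1), $\langle y(\lambda'),d\rangle=\rho(I)+\frac12\|d\|^2\le2\rho(I)$ and $\|d\|^2\le|I|\rho(I)/\nu$. Under (2-1), the left side of the second test is at most
$$|I|\big(2\rho(I)+\|d\|+5B\eta'\big)\le(0.002+0.032+0.001)\mu<\mu/16.\qquad\square$$

### A.3 PROOF OF THEOREM 1

Step 1 gives $\|w-y(2)\|\le\eta'$. By Lemma 2, every call of Cross starts within $\eta'$ of the path.

If $|I|\le\mu/(10^3B)$, the path has diameter at most $10^{-3}$ on $I$, and $\rho(I)\le10^{-3}B$. Lemma 3 with $e=\lambda'$ shows that $I$ is accepted. So the recursion has depth $O(\ell)$ and ends within $\eta'$ of $y(0)$. By (4), Step 3 achieves the stated accuracy with $O(\sqrt\kappa\log(2/\varepsilon))$ queries.

It remains to bound the cost of Step 2. If $I=[\lambda',\lambda]$ lies in a stage $J_k$, put $\nu(I)=\mu+\lambda'-e_k$ and give $I$ the weight $\nu(I)^{-1/2}$. Give every other interval the weight $\sqrt\kappa$. An attempt costs $O(\ell)$ times its weight, and neither half of an interval outweighs it. It therefore suffices to show that the rejected intervals of each fixed length $h$ have total weight $O(Q)$.

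List the dyadic intervals of length $h$ in $J_k$ from left to right, with index $j=0,1,\dots$. The $j$th has $\nu(I)\ge\mu+jh$. Hence any $i\ge1$ of them have total weight at most
$$\sqrt\kappa+2\sqrt{(i-1)/h}. \tag{3-1}$$
By Lemma 3, every rejected interval has one of three types.

*(a) It lies in no stage.* There are at most $K$ such intervals, with total weight at most $K\sqrt\kappa$.

*(b) It lies in a stage and $h^2>\mu\nu(I)$.* Then $j<h/\mu$. By (3-1), the weight is at most $3\sqrt\kappa$ per stage.

*(c) It lies in a stage and $h\rho(I)>10^{-3}\mu$.* Stage $k$ contains at most $10^3\kappa h\rho(J_k)$ such intervals. By (3-1), their total weight is at most
$$\sum_k\big(\sqrt\kappa+C\sqrt{\kappa\rho(J_k)}\big)\le\sqrt\kappa\,(K+C\sqrt K B)=O(\sqrt\kappa B^2).$$
Their total number is also at most $\min\{2/h,\,10^3\kappa hB^2\}=O(\sqrt\kappa B)$, so their weight is $O(\kappa B)$.

By Lemma 1, each type contributes $O(Q)$. Step 2 therefore costs $O(Q\ell^2)$. □

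### A.4 TWO BUILDING BLOCKS

**Lemma 4 (Stiff Block).** *Let $n\ge2$ and $\bar A=5n^2$. There are a tridiagonal matrix $A_0$ with $I\preceq A_0\prec\bar AI$ and a unit vector $\zeta\in\mathbb R^n$ such that $A_0\zeta=(\alpha,0,\dots,0)$, $0<\alpha\le\sqrt3$ and $\zeta_n\ge\frac1{13}$.*

*Proof.* Let $d_1=d_n=n$ and $d_i=1$ otherwise. With $z_i=\sqrt{d_i}\,w_i$, define
$$z^\top A_0z=\sum_id_iw_i^2+n^2\sum_{i<n}(w_i-w_{i+1})^2.$$
Then $I\preceq A_0\preceq(1+4n^2)I$.

Set $w_n=1$ and $w_{i-1}=w_i+n^{-2}\sum_{j\ge i}d_jw_j$. Inductively $w_i\le w_{i-1}\le(1+2/n)w_i$, so $1\le w_i\le\exp(2)$. Substitution shows that $A_0z$ has first coordinate $n^{-1/2}\sum_jd_jw_j$ and all other coordinates zero. Take $\zeta=z/\|z\|$. Since $\sum_jd_j\le3n$, Cauchy–Schwarz gives $\alpha\le\sqrt3$, and $\zeta_n\ge\exp(-2)/\sqrt3$. □

**Lemma 5 (Pulse and Clock).** *There are constants $\eta_0,\eta_1>0$ and smooth maps $\Gamma:\mathbb R\to\ell_2(\mathbb Z)$, $\omega:\mathbb R\to\mathbb R$ and $\chi_0:\ell_2(\mathbb Z)\to[0,1]$, together with a smooth real function $S$ on a neighborhood of $\operatorname{supp}\chi_0$. All four have bounded first and second derivatives, and they satisfy the following, where $\widetilde\Gamma_k=\omega(\Gamma_k)$.*

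*(i) $\|\Gamma(s)\|=1$, $\Gamma_k(s)=0$ for $|s-k|\ge\frac32$, and $\omega=0$ on $(-\infty,\eta_0]$.*

*(ii) $S(\widetilde\Gamma(s))=s$, and $\chi_0=1$ within distance $\eta_1$ of the curve $\widetilde\Gamma$.*

*(iii) If $\chi_0(o)>0$ and $k$ is an integer nearest to $S(o)$, then $o_k\ne0$.*

*Proof.* Let $\mathfrak b(s)=\exp(-1/(\frac94-s^2))$ for $|s|<\frac32$, and $\mathfrak b(s)=0$ otherwise. Put
$$\Gamma_k(s)=\mathfrak b(s-k)\Big/\Big(\sum_j\mathfrak b(s-j)^2\Big)^{1/2},\qquad2\eta_0=\min_{|s|\le1}\Gamma_0(s).$$
Choose $\omega$ smooth and nondecreasing, zero up to $\eta_0$, and equal to the identity from $2\eta_0$ on.

For $s\in[k,k+1]$, coordinates $k$ and $k+1$ are unchanged by $\omega$ and can be recovered from their images. Since $(\log\mathfrak b)''<0$, the ratio $\Gamma_{k+1}/\Gamma_k$ has positive derivative on the interval where both are positive. Thus $\widetilde\Gamma$ is an injective immersion.

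Replacing $s$ by $s+1$ shifts the coordinates, and parameters at distance at least $3$ give disjoint supports. Compactness therefore gives uniform derivative bounds and
$$\|\widetilde\Gamma(s)-\widetilde\Gamma(s')\|\ge c\min\{1,|s-s'|\}.$$

Take $\eta_1<\eta_0$ small, and let $\|o-\widetilde\Gamma(s_0)\|<3\eta_1$. All minimizers of $s\mapsto\|o-\widetilde\Gamma(s)\|^2$ lie within $C\eta_1$ of $s_0$, where this function is uniformly strongly convex. So the minimizer $S(o)$ is unique. By the implicit function theorem it is smooth, with uniformly bounded derivatives.

Let $\chi_0$ be a smooth cutoff of the squared distance to the curve, equal to $1$ up to distance $\eta_1$ and to $0$ from distance $2\eta_1$ on. In (iii), $o_k\ge2\eta_0-2\eta_1>0$. □

### A.5 THE CONSTRUCTION

Lemma 7 will fix absolute constants $a,b\ge1$ and $r_0,\delta_0\in(0,\frac1{10}]$. The integer $n$ and the radius $R$ are then assumed larger than a suitable absolute constant. Put
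$$\delta=\min\{\delta_0,n/R\},\quad M=\delta R,\quad u_0=1/\delta,\quad N=\lfloor MR/16\rfloor,\quad T=Nn.$$
Thus $4\le M\le n$ and $u_0\le R/4$.

**Coordinates.** Write $y=(u,\bar y)\in\mathcal Y=\mathbb B(0,R)$ with $u\in\mathbb R$. The vector $\bar y$ consists of blocks in $\mathbb R^n$ indexed by $k=-1,\dots,N+1$, further coordinates $p_1,\dots,p_T$, and padding. Let $A$ act as $A_0$ on each block and as $\bar AI$ elsewhere.

Let $Z(s)$ have $k$th block $\Gamma_k(s)\zeta$ and vanish outside the blocks. By Lemma 4, $Z$, $AZ$ and their first two derivatives are bounded by an absolute constant. Define
$$z=\bar y+Z(0),\qquad o_k=\omega\big(z^{(k)}_n/\zeta_n\big),\qquad\tau=\tfrac\delta2\big(\|y\|^2-u_0^2\big),$$
where $z^{(k)}$ is the $k$th block of $z$, and $o_k=0$ if there is no such block.

**Scalar functions.** Fix the following smooth functions.

- A convex ramp $\theta$ with $\theta''\le\frac14$, equal to $0$ for $\tau\le1$ and to $\tau-4$ for $\tau\ge7$. Then $0\le\theta'\le1$ and $0\le\tau_+-\theta(\tau)\le4$.
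- A cutoff $\chi_1:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.
- A nondecreasing step $\psi$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.
- The penalty $\beta(v)=\sqrt{1+v^2}-1$.

**The objective.** Put $s=S(o)$, $v=\theta(\tau)-s$ and $\xi=\|z\|^2-1$. Let
$$\chi=\chi_0(o)\,\chi_1(4a\xi)\,\chi_1(v/M),$$
taken to be zero where $\chi_0(o)=0$. With $p_0=\epsilon_0=(\bar AT)^{-1/2}$, define
$$\begin{aligned}
\Lambda(p)&=\frac1T\sum_{i=1}^T\Big[14-\psi(p_{i-1}/\epsilon_0)\big(7+4\arctan(p_i/\epsilon_0)\big)\Big],\\
P_{\rm in}&=\tfrac12\|z-Z(s)\|_A^2+(1+a\xi)\beta(v)+b\xi^2,\\
P_{\rm out}&=\tfrac12\|z\|_A^2+1+\Lambda(p),\\
P&=\chi P_{\rm in}+(1-\chi)P_{\rm out},\\
\Theta_\sigma&=\tfrac12\tau_+^2-\sigma\tau+\tfrac12M^2(u_0-u)_+^2,\qquad F_\sigma=\Theta_\sigma+P.
\end{aligned}$$
Continuation acts only on $\sigma$:
$$F_N+\tfrac\lambda2\|y\|^2=F_{N-\lambda/\delta}+\text{const}. \tag{5-1}$$

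**Smoothness.** On $\mathcal Y$ we have $\|\nabla\tau\|\le M$, $\nabla^2\tau=\delta I$ and $\delta(|\tau|+N)\le M^2$. So $\Theta_N$ is $O(n^2)$-smooth. The function $\Lambda$ takes values in $[0,14]$ and has gradient $O(n)$. Its Hessian is tridiagonal with entries $O(n^2)$.

Write $P=P_{\rm out}+\chi D$, where
$$D=-\langle AZ(s),z\rangle+\tfrac12\langle AZ(s),Z(s)\rangle+(1+a\xi)\beta(v)+b\xi^2-1-\Lambda. \tag{5-2}$$
On $\operatorname{supp}\chi$ we have $|a\xi|\le\frac12$, $\|z\|\le2$ and $|v|\le2M$. There $D=O(M)$, $\nabla D=O(n)$, $\nabla^2D=O(n^2)$, $\nabla\chi=O(1)$ and $\nabla^2\chi=O(M)$. Consequently,
$$F_N\text{ is }O(n^2)\text{-smooth on }\mathcal Y,\qquad|\partial_\tau P|\le C, \tag{5-3}$$
where $P$ is viewed as a function of $(\tau,z)$.

### A.6 THE PATH AND ITS BASINS

For $\sigma\le N$, define $y^\sigma=(u^\sigma,\bar y^\sigma)$ by $\bar y^\sigma=Z(\theta(\sigma))-Z(0)$ and the following choice of $u^\sigma$.

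- If $\sigma<0$, let $u^\sigma=u_0M^2/(M^2+\delta|\sigma|)$.
- If $\sigma\ge0$, let $u^\sigma>0$ solve $\tau(y^\sigma)=\sigma$. Then $u^\sigma\ge u_0$, because $\bar y^\sigma=0$ for $\sigma\le1$, and always $\|\bar y^\sigma\|^2\le4\le2/\delta$.

In both cases $\|y^\sigma\|\le R/2$, $\theta(\tau(y^\sigma))=\theta(\sigma)$ and $P(y^\sigma)=0$.

**Lemma 6 (Global Optimality).** *For $y\in\mathcal Y$, the excess $\mathcal E=F_\sigma(y)-F_\sigma(y^\sigma)$ is nonnegative. If $\mathcal E\le c$, then $\|y-y^\sigma\|\le C\sqrt{\mathcal E}$.*

*Proof.* For $\sigma\ge0$,
$$\Theta_\sigma(y)-\Theta_\sigma(y^\sigma)=\tfrac12(\tau_+-\sigma)^2+\sigma(-\tau)_++\tfrac12M^2(u_0-u)_+^2. \tag{6-1}$$
For $\sigma<0$, we have $\Theta_\sigma(u,\bar y)\ge\Theta_\sigma(u,0)$, and $\Theta_\sigma(\cdot,0)$ is $1$-strongly convex with minimizer $u^\sigma$. So $y^\sigma$ minimizes $\Theta_\sigma$ in both cases. Since $P_{\rm in}\ge0$ on $\operatorname{supp}\chi$ and $P_{\rm out}\ge1$, we obtain $0\le P(y)\le\mathcal E$.

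For small $\mathcal E$, this forces $\chi\ge\frac12$ and $P_{\rm in}\le2\mathcal E$. Hence $\|\bar y\|\le3$, $|v|\le C\sqrt{\mathcal E}$, and
$$\|z-Z(\theta(\tau))\|\le C\sqrt{\mathcal E}. \tag{6-2}$$

Suppose $\sigma\ge0$. By (6-1), $u\ge u_0-\sqrt{2\mathcal E}>0$. This gives $\tau\ge-\sqrt{2\mathcal E}$ and then $|\tau-\sigma|\le2\sqrt{2\mathcal E}$. By (6-2), $\|\bar y-\bar y^\sigma\|\le C\sqrt{\mathcal E}$. Finally,
$$\tfrac\delta2(u+u^\sigma)(u-u^\sigma)=\tau-\sigma-\tfrac\delta2\big(\|\bar y\|^2-\|\bar y^\sigma\|^2\big),$$
and $\delta(u+u^\sigma)\ge1$, so $|u-u^\sigma|\le C\sqrt{\mathcal E}$.

Suppose $\sigma<0$. Strong convexity gives $|u-u^\sigma|\le\sqrt{2\mathcal E}$. Then $\tau\le C\sqrt{\mathcal E}+5\delta\le1$, so $\theta(\tau)=0$, and (6-2) completes the proof. □

**Lemma 7 (Uniformly Convex Basins).** *There are absolute constants $a,b,r_0,\delta_0,\mu_0$ such that $F_\sigma$ is $\mu_0$-strongly convex on $\mathbb B(y^\sigma,2r_0)$ for all $\sigma\le N$. On this ball, $\chi=1$ and $|s-\theta(\sigma)|\le1$.*

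*Proof.* In this proof, the constants $c,C,c_1,C_1$ do not depend on $a,b,r_0,\delta_0$. For $r_0$ small in terms of $a$, every point of the ball satisfies
$$|s-\theta(\sigma)|+\|z-Z(s)\|+|\xi|\le Cr_0,\qquad|v|\le2r_0M+Cr_0\le M.$$
Hence $\chi=1$ there.

Restrict to a line with direction $\dot y=(\dot u,\dot z)\ne0$, and denote derivatives along it by dots. The restriction is $C^1$ and piecewise smooth. We may therefore ignore its finitely many breakpoints, including the zeros of $\tau$. Put
$$\Xi_0=\mathbf 1_{\tau>0}\,\dot\tau^2+\mathbf 1_{u<u_0}\,\dot u^2,\qquad\Xi=\Xi_0+\|\dot z\|^2.$$

*Step 1: $\Xi$ controls the direction.* If $u<u_0$, then $\delta\|y\|\le2$. If $u\ge u_0$, then $\tau>0$, $1+\delta\|y\|\le3\delta u$, and $\delta u\dot u=\dot\tau-\delta\langle\bar y,\dot z\rangle$. We also have $|\dot s|\le C\|\dot z\|$, $|\ddot s|\le C\|\dot z\|^2$ and $\dot v=\theta'\dot\tau-\dot s$. In both cases,
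$$(1+\delta\|y\|)^2\dot u^2+\|\dot y\|^2+\dot v^2\le C\,\Xi. \tag{6-3}$$

*Step 2: the radial term.* We have $\ddot\Theta_\sigma\ge\Xi_0-\delta(\sigma-\tau_+)_+\|\dot y\|^2$. The factor $(\sigma-\tau_+)_+$ vanishes for $\sigma\le0$. For $\sigma>0$, it is at most $|\tau(y^\sigma)-\tau(y)|\le1+\delta\|y\|$. It is also at most $|\theta(\sigma)-\theta(\tau)|+4\le|v|+5$. Use the first bound on $\dot u^2$ and the second on $\|\dot z\|^2$ to obtain
$$\ddot\Theta_\sigma\ge\Xi_0-|v|\|\dot z\|^2-C\delta\,\Xi. \tag{6-4}$$

*Step 3: the valley.* The second derivative of $\frac12\|z-Z(s)\|_A^2$ is
$$\|\dot z-Z'\dot s\|_A^2-\langle z-Z(s),AZ''\dot s^2+AZ'\ddot s\rangle\ge\|\dot z-Z'\dot s\|^2-Cr_0\,\Xi. \tag{6-5}$$
The second derivative of $(1+a\xi)\beta(v)+b\xi^2$ is
$$(1+a\xi)(\beta''\dot v^2+\beta'\ddot v)+\big(2a\beta'\dot v\dot\xi+2b\dot\xi^2\big)+(2a\beta+4b\xi)\|\dot z\|^2. \tag{6-6}$$
Here $|\beta'|\le\min\{1,|v|\}$ and $\frac12\le1+a\xi\le2$. The middle bracket is at least $-a^2\dot v^2/(2b)$. Moreover,
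$$|\ddot v|=\big|\theta''\dot\tau^2+\delta\theta'\|\dot y\|^2-\ddot s\big|\le\tfrac14\Xi_0+C\delta\,\Xi+C\|\dot z\|^2.$$
Adding (6-4)–(6-6) gives
$$\ddot F_\sigma\ge W+\big(2a\beta(v)-C_1|v|\big)\|\dot z\|^2-C\Big(\frac{a^2}b+br_0+\delta\Big)\Xi, \tag{6-7}$$
where $W=\frac12\Xi_0+\|\dot z-Z'\dot s\|^2+\frac12\beta''\dot v^2$.

*Step 4: choice of constants.* For $|v|\le1$ we have $\beta''\ge2^{-3/2}$. The identity
$$\dot z=(\dot z-Z'\dot s)+Z'(\theta'\dot\tau-\dot v)$$
then gives $W\ge2c_1\Xi$ for some $c_1\in(0,\frac14]$. Let $v_0=\min\{1,c_1/C_1\}$. If $|v|\le v_0$, the first two terms of (6-7) sum to at least $c_1\Xi$.

For $|v|\ge v_0$ we have $\beta(v)\ge c(1+|v|)$. Choose $a$ so that $2a\beta(v)-C_1|v|\ge1$ on this range. The first two terms then sum to at least $\Xi/2$.

Now choose $b$ large, and then $r_0$ and $\delta_0$ small, so that the last term of (6-7) is at least $-c_1\Xi/2$. By (6-3), $\ddot F_\sigma\ge\mu_0\|\dot y\|^2$. □

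**Dead zones.** The matrix $\bar AI-A_0$ is tridiagonal and positive definite, so its Cholesky factor is bidiagonal. Hence
$$\|z\|_A^2=\bar A\|z\|^2-\sum_{l\in\mathcal L}\langle l,z\rangle^2.$$
Here $|\mathcal L|\le2T$, $\|l\|^2\le\bar A$, and each $l$ is supported on at most two consecutive coordinates of one block. Put $\epsilon_1=1/(2T^2\sqrt{\bar A})$ and define the final objective by
$$g=F_N+\mathcal H,\qquad\mathcal H=\frac12\sum_{l\in\mathcal L}\Big[\langle l,z\rangle^2-\big(|\langle l,z\rangle|-\epsilon_1\big)_+^2\Big]. \tag{6-8}$$
The term $\mathcal H$ is a sum of Huber functions. It is convex and $\bar A$-smooth, and $\|\nabla\mathcal H\|\le1/T$.

**Lemma 8 (Admissibility).** *There is an absolute $C_2$ such that, for every $L\ge C_2n^2$, the function $g$ satisfies Theorem 2(i) with $\mu=\mu_0/4$ and $r=r_0$. Moreover, $\|y_1-y^N\|\le r_0$.*

*Proof.* Assumption 1 follows from (5-3). By (5-1), for $t>0$ the function $g_t/t$ equals $F_\sigma+\mathcal H$ up to a constant, for some $\sigma\le N$.

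Any minimizer $y_t$ on $\mathcal Y$ has excess $\mathcal E\le2R/T\le64/(nM)$. For large $n$, Lemma 6 gives $\|y_t-y^\sigma\|\le r_0$. By Lemma 7, $y_t$ is unique and $g_t$ is $t\mu_0$-strongly convex on $\mathbb B(y_t,r_0)$. This suffices for $t\ge\frac14$. For $t\le\frac14$, $g_t$ is $L/2$-strongly convex on all of $\mathcal Y$. Uniqueness and compactness imply continuity of $t\mapsto y_t$. □

### A.7 EVERY APPROXIMATE STATIONARY POINT IS HIDDEN

Blocks $2,\dots,N+1$ contain $T$ coordinates. Assign them the *levels* $1,\dots,T$ in their natural order, and assign level $j$ to $p_j$. On these coordinates, $z=\bar y$.

**Lemma 9.** *Suppose $y\in\mathcal Y$ satisfies $\|y-y_1\|\le r_0$ or $\operatorname{res}(g,y)\le1/(4\sqrt T)$. Then some coordinate of level at least $T/4$ is at least $\epsilon_0$.*

*Proof.* First suppose that $\chi>0$ and $s\ge N/2$. Lemma 5(iii) gives $k\ge(N-1)/2$ with $z_n^{(k)}>\eta_0/13\ge\epsilon_0$. This coordinate has level $(k-1)n\ge T/4$. By Lemmas 7 and 8, this covers the case $\|y-y_1\|\le r_0$.

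In the other case, there is $\nu\ge0$, with $\nu=0$ unless $\|y\|=R$, such that $V=\nabla F_N(y)+\nu y$ has norm less than $1/(2\sqrt T)$. We have
$$V=\varrho\,y+\big(-M^2(u_0-u)_+,\ \nabla_zP\big),\qquad\varrho=\delta(\tau_+-N+\partial_\tau P)+\nu.$$

Suppose $\tau\le3N/4$. Then $\nu=0$, and (5-3) gives $-M^2\le\varrho\le-\delta$. The $u$-component of $V$ is at most $-\delta u_0=-1$ if $u\ge0$, and at most $-M^2u_0$ if $u<0$. Both are impossible, so $\tau>3N/4$.

If $\chi>0$, then $s\ge\theta(\tau)-2M\ge N/2$, and the first paragraph applies.

Suppose instead that $\chi=0$. Since $\chi\ge0$, its derivative vanishes. Thus $\partial_\tau P=0$ and $\nabla_zP=A\bar y+AZ(0)+\nabla\Lambda$. Completing the square gives $\langle\nabla_zP,\bar y\rangle\ge-C$, because $\nabla\Lambda=O(n)$ is supported where $A=\bar AI$. If $\|y\|=R$, then $\varrho\ge M^2/4$, and
$$\langle V,y\rangle\ge\tfrac14M^2(R^2-u_0^2)-C\ge R,$$
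a contradiction. So $\nu=0$ and $|\varrho|\le M^2\le\bar A/2$.

If $p_T<\epsilon_0$, take the first $i$ for which $w=p_i/\epsilon_0<1$. Then $\psi(p_{i-1}/\epsilon_0)=1$, and the $p_i$-component of $V$ is at most
$$\bar A\epsilon_0\Big[\Big(1+\frac\varrho{\bar A}\Big)w-\frac4{1+w^2}\Big]\le-\frac{\bar A\epsilon_0}2\le-\frac1{2\sqrt T}.$$
The first inequality follows by considering $w<-1$ and $-1\le w<1$ separately. This contradiction shows that $p_T\ge\epsilon_0$. □

### A.8 PROOF OF THEOREM 2

Write $y=(y_{\rm vis},y_{\rm hid})$. The visible part consists of $u$ and blocks $-1,0,1$, and $y_{\rm hid}\in\mathbb R^d$ is the rest. Let $\mathbf q\in\mathbb R^{2T}$ list the coordinates that have a level. By (6-8),
$$\tfrac12\|z\|_A^2+\mathcal H=\tfrac{\bar A}2\|z\|^2-\tfrac12\sum_l\big(|\langle l,z\rangle|-\epsilon_1\big)_+^2. \tag{8-1}$$
Together with (5-2), this expresses $g$ as $\Psi(y_{\rm vis},\|y_{\rm hid}\|^2,\mathbf q)$. The argument $\mathbf q$ enters only through the sum in (8-1), the vector $o$, the function $\Lambda$, and the term
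$$\chi\langle AZ(s),z\rangle=\alpha\chi\sum_k\Gamma_k(s)z_1^{(k)}.$$

*Step 1: one level per query.* Put $\epsilon_2=1/(4\bar AT^2)$. Suppose every coordinate of level at least $j\ge1$ has absolute value less than $\epsilon_2$. We claim that $\Psi$ is unchanged when the entries of $\mathbf q$ of level greater than $j$ are set to zero.

- A term of the sum in (8-1) that involves such an entry involves only levels at least $j$. It vanishes before and after the change, since $\sqrt{2\bar A}\,\epsilon_2\le\epsilon_1$.
- The vector $o$ is unchanged, since $13\epsilon_2\le\eta_0$. So are $s$ and $\chi$.
- The function $\Lambda$ is unchanged, since $\psi(p_{i-1}/\epsilon_0)=0$ for $i>j$.
- If $z_1^{(k)}$ has level greater than $j$, then $o_{k'}=0$ for all $k'\ge k-1$. Where $\chi>0$, Lemma 5(iii) forces $s\le k-\frac32$, so $\Gamma_k(s)=0$.

This proves the claim.

*Step 2: random rotation.* Let $d=2T+\lceil6T^2R^2/\epsilon_2^2\rceil$, and let $U$ be a uniformly random $d\times d$ orthogonal matrix. Put $g_U(y)=g(y_{\rm vis},U^\top y_{\rm hid})$. The rotation preserves $\phi$ and $\mathcal Y$, so Lemmas 8 and 9 apply in the rotated coordinates.

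Count the output as a final query, and suppose there are at most $T/4$ queries in all. Consider a modified run in which query $j$ is answered using $\Psi$ with the entries of level greater than $j$ set to zero. In this run, query $j$ depends only on the random seed and the columns of $U$ of level less than $j$.

Conditionally on these, each column $U_i$ of level at least $j$ is uniform on the unit sphere of a subspace of dimension at least $d-2T$. By Chebyshev's inequality,
$$\Pr\big(|\langle U_i,y_{\rm hid}\rangle|\ge\epsilon_2\big)\le\frac{R^2}{\epsilon_2^2(d-2T)}\le\frac1{6T^2}.$$
There are at most $2T^2$ such events, so with probability at least $2/3$ none occurs.

On that event, Step 1 shows that the modified and true functions agree near every query. The two runs therefore coincide. Every coordinate of the output of level at least $T/4$ is smaller than $\epsilon_2<\epsilon_0$, so the output fails both conditions of Lemma 9. Averaging gives a fixed $U$ for which this happens with probability at least $2/3$.

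*Step 3: scaling.* Given large $\kappa$ and $B$, use the construction with radius $r_0B$, smoothness parameter $\kappa\mu_0/4$, and $n=\lfloor\sqrt{\kappa\mu_0/(4C_2)}\rfloor$. Then
$$T\asymp nB\min\{B,n\}\asymp Q,$$
and the dimension is polynomial in $\kappa B$. Rescaling the variable and the function gives the prescribed $(L,\mu,r,R)$ and multiplies residuals by $4\mu r/(\mu_0r_0)$. □

### A.9 PROOF OF COROLLARY 1

For $\gamma\le\frac14$, the inner objective in (3) is $L$-strongly convex, and its gradient at $y$ is $\nabla g(y)$. Hence $q_\gamma\le\operatorname{res}(g,y)^2/(2L)$. The upper bound follows by fixing any $x$ and applying Theorem 1 with $\varepsilon=\sqrt{L\varepsilon_{\rm rel}}$.

For the lower bound, take $f=0$ and let $g$ be the instance of Theorem 2, independent of $x$. Put $L'=L+L/(2\gamma)\le L/\gamma$ and $y^+=\Pi_{\mathcal Y}(y-\nabla g(y)/L')$. Evaluating the inner objective at $y^+$ gives $q_\gamma\ge\frac{L'}2\|y^+-y\|^2$. Therefore
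$$\operatorname{res}(g,y^+)\le2L'\|y^+-y\|\le\sqrt{8Lq_\gamma/\gamma}.$$
One additional query thus turns any point satisfying (3) into a point of residual at most $\sqrt{8c'}\,\mu r/\sqrt Q$. For small $c'$, Theorem 2 gives the claim. □
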